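# The Exact Data Efficiency of Sequential Uncertainty Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

How many labels does uncertainty sampling save? For logistic regression, Mussmann and Liang (2018a) bounded the asymptotic data efficiency below by $s/(4\,\mathrm{Err})$, where $\mathrm{Err}$ is the limiting error and $s\le 1$ depends on the distribution. Their theorem concerns a two-stage variant that freezes the classifier and keeps drawing random points. We analyze uncertainty sampling itself, which refits after every label and always queries the most uncertain point left in a fixed pool. If the model is correct near the decision boundary, we find the exact limit of the data efficiency. For a well-specified model in $d$ dimensions, this limit is at least $\frac{1+(d-1)s}{4d\,\mathrm{Err}(1-\mathrm{Err})}$. A polylogarithmic seed suffices. With $n$ labels, the result covers every superlinear pool size outside a polylogarithmic window around $n^{3/2}$.

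## 1. Introduction

Active learning tries to lower the cost of annotation by letting the learner decide which inputs are labeled. Its best-known algorithm is uncertainty sampling (Lewis and Gale, 1994), which fits a model, labels the pool point nearest to the decision boundary, and repeats.

The benefit of this algorithm differs greatly between datasets. Mussmann and Liang (2018a) observed that its *data efficiency*, the factor by which it reduces the number of labels, tracks the inverse of the limiting error. They supported this with the bound
$$\mathrm{DE}(\epsilon)>\frac{s}{4\,\mathrm{Err}} \tag{1}$$
for target errors $\epsilon$ near $\mathrm{Err}$. The algorithm in (1), however, is not the one in their experiments. It chooses its queries with the seed classifier alone, spends a constant fraction of the budget on random points, and leaves the seed out of the final fit. In addition, $s$ is a smallest eigenvalue, so a single bad direction makes (1) uninformative.

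Does the inverse relationship hold for uncertainty sampling as it is actually run, and with what constant? In Section 3, we show that with $n$ labels its expected excess error is
$$\frac{(1+o(1))\,d\,g}{n},$$
where $d$ is the dimension and $g$ is the density of the limiting logit at zero. This determines the limit of the data efficiency. For well-specified models we obtain
$$\lim_{\epsilon\downarrow\mathrm{Err}}\mathrm{DE}(\epsilon)\ \ge\ \frac{1+(d-1)s}{4d\,\mathrm{Err}(1-\mathrm{Err})}\ >\ \frac{\max(s,1/d)}{4\,\mathrm{Err}}. \tag{2}$$
Thus (1) holds for the sequential algorithm with a strictly better constant, and the inverse relationship persists however small $s$ is. The seed need only be polylogarithmic in $n$, where (1) required a power of $n$.

There are two restrictions. First, we assume that the logistic model is correct in some slab around the boundary. Second, for pool sizes between $n^{3/2}/\log^2n$ and $n^{3/2}\log^{18}n$ we prove only an excess error of $O(\log^3n/n)$. A learner can always avoid this window by ignoring part of the pool.

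## 2. Setup

An input $x=(1,z)$ consists of a bias coordinate and features $z\in\mathbb R^d$, and has a label $y\in\{-1,1\}$. The learner receives the inputs of $N$ independent examples, called the pool, and may query $n$ labels.

### 2.1 Logistic Regression

Let $\sigma(a)=1/(1+e^{-a})$ and $\ell_w(x,y)=-\log\sigma(y\,w\cdot x)$. We suppose that $\mathbb E[\ell_w(x,y)]$ has a minimizer $w^*$ whose non-bias part is nonzero. Write $\mathrm{Err}(w)$ for the zero-one error of $\operatorname{sgn}(w\cdot x)$. The *limiting error* is $\mathrm{Err}=\mathrm{Err}(w^*)$.

### 2.2 Uncertainty Sampling

Let $\mathcal L_t(w)=\sum_{i\le t}\ell_w(x_i,y_i)$ be the loss on the first $t$ queried points, and let $\hat w_t$ minimize it.

> **Algorithm 1 (Uncertainty Sampling).**
> 1. Query $m$ uniformly random pool points $x_1,\dots,x_m$ (the seed).
> 2. For $t=m+1,\dots,n$, query the unqueried pool point $x_t$ that minimizes $|\hat w_{t-1}\cdot x|$.
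> 3. Return $\hat w_n$.

This is Algorithm 1 of Mussmann and Liang (2018a). Any convention may be used when a minimizer does not exist or is not unique. Random sampling is the case $m=n$.

### 2.3 Data Efficiency

For either algorithm, let $n(\epsilon)=\max\{n:\mathbb E[\mathrm{Err}(\hat w_n)]\ge\epsilon\}$, where the expectation covers the pool, the seed and the labels. The data efficiency is
$$\mathrm{DE}(\epsilon)=n_{\rm passive}(\epsilon)/n_{\rm active}(\epsilon).$$

## 3. Theoretical Analysis

We fix the distribution, treat $m$ and $N$ as functions of $n$, and let $n\to\infty$.

### 3.1 Sketch of Main Result

If the queries were independent draws from the true decision boundary, a Fisher information calculation would give excess error $dg/n$. The difficulty is that the algorithm removes points from the very region where it will look next. Its queries could therefore crowd into a small part of the boundary.

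We first rule out severe crowding. Each query empties a thin slab around the current boundary. An argument from the theory of Kakeya sets shows that a union of $n$ slabs cannot concentrate in one place by more than a factor of $\log n$. It follows that after $t$ labels the fitted boundary is within about $t^{-1/2}$ of the true one.

The $n$ pool points nearest to the true boundary fill a slab of width about $n/N$. Comparing this width with $n^{-1/2}$ gives two regimes.

- If $N\ll n^{3/2}$, the fitted boundary hardly moves relative to this slab, and the algorithm labels almost exactly the points in it.
- If $N\gg n^{3/2}$, label noise keeps the fitted boundary moving. It rarely returns to an emptied region, so almost every query behaves like a draw from a fresh pool.

In both regimes the queries have the second moments of the boundary distribution.

### 3.2 Notation

Let $a=w^*\cdot x$, let $v\in\mathbb R^{d-1}$ be the coordinates of $z$ along the decision boundary, and put $u=(1,v)\in\mathbb R^d$. Logistic regression is equivariant under invertible linear maps, so we may write
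$$x=(a,u),\qquad w=(1+\gamma,\theta),\qquad w^*=(1,0).$$
For $\gamma>-1$, the classifier is $\operatorname{sgn}(a+\phi\cdot u)$ with $\phi=\theta/(1+\gamma)$. We write $\gamma_t,\theta_t,\phi_t$ for the values at $\hat w_t$, and set
$$V_t=\sum_{i\le t}x_ix_i^\top,\qquad U_t=\sum_{i\le t}u_iu_i^\top .$$
With the residual $\xi=\frac{1+y}2-\sigma(a)$, define
$$\mathcal I=\mathbb E[\sigma'(a)xx^\top],\qquad \Gamma=\mathbb E[\xi^2xx^\top],\qquad \Sigma=\mathcal I^{-1}\Gamma\mathcal I^{-1}.$$
Let $\Sigma_{uu}$ be the $d\times d$ block of $\Sigma$ belonging to $u$.

Throughout, $L=\log n$, $\|\delta\|_H^2=\delta^\top H\delta$, and $n$ is large. Positive constants $c,C$ depend only on the distribution and may change from line to line. "With high probability" (w.h.p.) means with probability $1-O(n^{-2})$. Each $o(1)$ is bounded by a deterministic null sequence.

### 3.3 Assumptions

#### 3.3.1 Assumptions relating $m$, $n$, $N$

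**Assumption 1 (Pool Size).** $N/n\to\infty$.

**Assumption 2 (Seed Size).** $L^{30}\le m=o(n)$.

**Assumption 3 (Noncritical Pool).** For each large $n$, either $N\le n^{3/2}L^{-2}$ (a *small pool*) or $N\ge n^{3/2}L^{18}$ (a *large pool*).

We have not optimized the powers of $L$. If Assumption 1 holds, then keeping only the first $\min(N,\lfloor n^{4/3}\rfloor)$ pool points satisfies both Assumptions 1 and 3.

#### 3.3.2 Assumption on the inputs

**Assumption 4 (Density).** The pair $(a,v)$ has a bounded density $p$ with bounded support. This density is continuous at $(0,v)$ for almost every $v$, and $g=\int p(0,v)\,dv>0$.

Let $\nu$ be the *boundary distribution*, with density $p(0,v)/g$, and let $C_0=\mathbb E_\nu[uu^\top]$. The existence of densities makes $C_0$, $\mathbb E[xx^\top]$, $\mathcal I$ and $\Gamma$ positive definite. When $d=1$, the variable $v$ and integrals over it are omitted.

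#### 3.3.3 Assumptions on the labels

**Assumption 5 (Local Specification).** For some $a_0>0$, $\Pr[y=1\mid x]=\sigma(a)$ whenever $|a|\le a_0$.

Mussmann and Liang (2018a) assume a weaker version, averaged over hyperplanes, and name Assumption 5 as a sufficient condition for it. We use the pointwise version because a depleted pool need not sample a hyperplane evenly.

The last assumption serves only to express the limit in terms of $\mathrm{Err}$.

**Assumption 6 (Calibration and Information Equality).** $\Pr[y=1\mid a]=\sigma(a)$ and $\Gamma=\mathcal I$.

The proof of (1) also uses both parts. There the second is deduced from the first by factoring a conditional expectation given $a$. Calibration alone does not justify that step, so we list the equality explicitly. Assumptions 5 and 6 both hold for a well-specified model.

### 3.4 Proofs

We state the steps here and prove them in the appendix. Assumptions 1, 2, 4 and 5 are in force from now on.

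#### 3.4.1 Rates

The error depends on the weights only through $\phi$. This matters because queries near the boundary say little about the scale $\gamma$.

**Lemma 3.1.** As $w\to w^*$, $\ \mathrm{Err}(w)-\mathrm{Err}=(g/4+o(1))\,\phi^\top C_0\phi$.

The seed alone keeps every later iterate near $w^*$.

**Lemma 3.2.** W.h.p., $V_m\succeq cmI$, and for all $m\le t\le n$ the minimizer $\hat w_t$ exists, is unique, and satisfies $\|\hat w_t-w^*\|_{V_t}^2\le CL$. In particular, $|\hat w_t-w^*|^2\le CL/m$.

The next lemma takes the place of forced exploration.

**Lemma 3.3.** W.h.p., $U_t\succeq c\,tL^{-2}I$ for all $m\le t\le n$.

**Lemma 3.4.** W.h.p., $|\phi_t|^2\le CL^3/t$ for all $m\le t\le n$.

#### 3.4.2 Calculations for the Two Algorithms

To remove the logarithms, we identify the limiting design. Let $A=m+n^3/N^2$ and $D=\operatorname{diag}(\sqrt A,\sqrt n\,I_d)$.

**Lemma 3.5.** Under Assumption 3, w.h.p.
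$$D^{-1}V_nD^{-1}=\operatorname{diag}(\alpha,C_0)+o(1)$$
for some possibly random $\alpha\in[c,C]$.

**Lemma 3.6.** Under Assumption 3, each algorithm has an event $\mathcal G$ of high probability on which $|\hat w_n-w^*|=o(1)$, and
$$n\,\mathbb E[\phi_n\phi_n^\top\mathbf 1_{\mathcal G}]\to\begin{cases}4C_0^{-1}&\text{for uncertainty sampling,}\\ \Sigma_{uu}&\text{for random sampling.}\end{cases}$$

#### 3.4.3 Results

**Theorem 3.1.** Algorithm 1 satisfies $\mathbb E[\mathrm{Err}(\hat w_n)]-\mathrm{Err}=O(\log^3n/n)$. Under Assumption 3,
$$n\big(\mathbb E[\mathrm{Err}(\hat w_n)]-\mathrm{Err}\big)\to d\,g .$$

To compare with (1), we recall its constant $s$ and define an averaged version.

**Definition 3.1.** Let $C_1=\mathbb E[\sigma'(a)uu^\top]/\mathbb E[\sigma'(a)]$. Let $s$ be the smallest eigenvalue of $C_1^{-1/2}C_0C_1^{-1/2}$, and let $\bar s=\frac1d\operatorname{tr}(C_1^{-1}C_0)$ be the mean eigenvalue.

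Our main theorem follows.

**Theorem 3.2.** Under Assumptions 1–5, the data efficiency of Algorithm 1 has the limit
$$\mathrm{DE}_\infty:=\lim_{\epsilon\downarrow\mathrm{Err}}\mathrm{DE}(\epsilon)=\frac{\operatorname{tr}(C_0\Sigma_{uu})}{4d}.$$
If Assumption 6 also holds, then
$$\mathrm{DE}_\infty\ge\frac{\bar s}{4\,\mathrm{Err}(1-\mathrm{Err})},\qquad\text{where}\quad \bar s\ge\frac{1+(d-1)s}{d}\ge\max\Big(s,\frac1d\Big).$$

For symmetric distributions, $\bar s/\mathrm{Err}$ determines the efficiency up to a factor of two. The earlier upper bound needed $a$ and $v$ to be independent as well.

**Theorem 3.3.** Under Assumptions 1–6, if $p(a,v)=p(-a,v)$, then
$$\frac{\bar s}{4\,\mathrm{Err}(1-\mathrm{Err})}\le\mathrm{DE}_\infty=\frac{\bar s}{4\,\mathbb E[\sigma'(a)]}<\frac{\bar s}{2\,\mathrm{Err}}.$$

When $a$ and $v$ are independent, $s=\bar s=1$. Theorem 3.2 then shows that uncertainty sampling saves labels at every error level, while (1) shows this only for $\mathrm{Err}\le1/4$.

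## 4. Discussion and Related Work

Besides Mussmann and Liang (2018a), the closest work is Mussmann and Dasgupta (2022). For a well-specified model with inputs uniform on a sphere, they prove that active and passive excess errors both have order $1/n$, and that a variant of uncertainty sampling gains a factor of the order of the Bayes error. Our results give the exact constant, for the unmodified algorithm and a general class of densities. Their lower bounds apply to arbitrary active learners, which we do not study.

Other analyses change how points are selected. Mussmann and Liang (2018b) show that a streaming version approaches stationary points of a smoothed zero-one loss. Their view of a refit as a preconditioned gradient step is the starting point of Lemma A.4. Raj and Bach (2022) and Liu and Li (2023) analyze randomized queries with gradient updates. Ying and Wu (1997) treat maximum likelihood recursions with a freely chosen scalar design point, where there is no pool to deplete.

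A separate line of work designs new query rules, including Chaudhuri et al. (2015) and Zhou et al. (2025). Setoudehtazangi and McLachlan (2026a) optimize the leading term of the zero-one risk with a two-stage design, using a general form of the expansion in Lemma 3.1. In later work (2026b) they note that their guarantee does not cover sequential refitting on a finite pool. Lee and Chen (2026) prove asymptotic normality for two-stage designs, and for an online optimal-design rule with independent candidate pools and vanishing exploration. Deducing limits from a stable Gram matrix, as we do in Lemma 3.6, goes back to Lai and Wei (1982). Our main task was to prove that stability for greedy selection from a single pool.

Three questions remain open here. We do not know the constant when $N$ is of order $n^{3/2}$, where depletion and boundary movement act on the same scale. We also do not treat seeds of constant size, or models that are wrong at the boundary. Outside these cases, the inverse relationship between data efficiency and error holds for uncertainty sampling itself.

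## A. Appendix

### A.1 Notation and Basic Facts

Let $P$ be the law of $x$, with $|x|\le B$ on its support. By Assumption 4, after shrinking $a_0$ there is a ball $\mathcal O\subset\mathbb R^{d-1}$ such that $p\ge c$ on $[-a_0,a_0]\times\mathcal O$. By dominated convergence,
$$\int\sup_{|a|\le\delta}|p(a,v)-p(0,v)|\,dv\to0\qquad(\delta\to0). \tag{3}$$

Define the slab $S(\phi,r)=\{x:|a+\phi\cdot u|\le r\}$. For nonzero $e\in\mathbb R^d$,
$$\operatorname{vol}\{v:|u|\le B,\ |e\cdot u|\le\delta\}\le C\delta/|e|. \tag{4}$$
To see this, take $|e|=1$. If the non-bias part of $e$ has norm at least $1/(4B)$, the set is a bounded piece of a strip of width $O(\delta)$. Otherwise $|e\cdot u|\ge1/2$ whenever $|u|\le B$.

Two slabs meet above $v$ only if $|(\phi-\phi')\cdot u|\le r+r'$, and then in length at most $2\min(r,r')$. So (4) gives
$$\operatorname{vol}\big(S(\phi,r)\cap S(\phi',r')\cap\{|u|\le B\}\big)\le\frac{Crr'}{|\phi-\phi'|}. \tag{5}$$

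Put $\eta=L/\sqrt m$. We analyze a *guarded* algorithm that queries the minimizer of $|a+\phi_{t-1}\cdot u|$, but sets $\phi_t=0$ unless $\hat w_t$ exists uniquely and $|\hat w_t-w^*|\le\eta$. Thus $|\phi_t|\le2\eta$ always. We prove Lemma 3.2 for the guarded algorithm. That lemma shows that w.h.p. the guard is never used, so all our conclusions transfer to Algorithm 1.

Let $\mathcal F_t$ be generated by the first $t$ queries and their labels. Put $R_m=\emptyset$, and for $t>m$ define
$$r_t=|a_t+\phi_{t-1}\cdot u_t|,\qquad R_t=\bigcup_{m<i\le t}S(\phi_{i-1},r_i),\qquad \Delta R_t=R_t\setminus R_{t-1}.$$
Ties have probability zero. The non-seed pool points in $R_t$ are therefore exactly $x_{m+1},\dots,x_t$.

### A.2 Decision Boundary

**Proof of Lemma 3.1.** The two classifiers disagree where $a$ lies between $0$ and $-\phi\cdot u$. By Assumption 5, the excess error at such a point is $|2\sigma(a)-1|=|a|/2+O(|a|^3)$. Integrating over $a$ and using (3) gives
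$$\mathrm{Err}(w)-\mathrm{Err}=\tfrac14\int(\phi\cdot u)^2p(0,v)\,dv+o(|\phi|^2).\qquad\square$$

Let $h=\max(n/(gN),\,n^{-1/2})$, which tends to zero.

**Lemma A.1.** W.h.p., uniformly over $|\phi|\le2\eta$ and $n^{-1/2}\le r\le\sqrt h$,
$$\frac1{2gNr}\sum_{x\in S(\phi,r)}\binom{b/r}{u}\binom{b/r}{u}^{\!\top}=\operatorname{diag}(1/3,C_0)+o(1),$$
where $b=a+\phi\cdot u$ and the sum is over non-seed pool points. In particular, the slab contains $(2g+o(1))Nr$ such points. Moreover, $r_t\le h$ and $|a_t|=o(1)$ for all $m<t\le n$.

*Proof.* The map $(a,v)\mapsto(b,v)$ has Jacobian one, so by (3) the formula holds in expectation.

For the deviation we use the relative VC inequality (Boucheron et al., 2005, Theorem 5.1). For $k$ independent points and a class of fixed VC dimension, with probability at least $1-k^{-2}$ every set $E$ in the class has empirical measure within $C(\sqrt{P(E)\log k/k}+\log k/k)$ of $P(E)$.

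For a unit vector $e$, the function $(e\cdot(b/r,u))^2\mathbf 1_{S(\phi,r)}$ is bounded by $C$. Its superlevel sets at positive levels are Boolean combinations of four halfspaces and have probability at most $Cr$. Take $k=N-m$. Since $Nr\ge\sqrt N$, the deviation of each such set is $o(r)$, uniformly. Integrating over levels proves the formula.

The bias entry of the formula gives the count. Each $S(\phi,h)$ then contains more than $n$ points, so $r_t\le h$ and $|a_t|\le h+2B\eta$. $\square$

### A.3 Convergence

On the unit ball around $w^*$ we have $cV_t\preceq\nabla^2\mathcal L_t\preceq V_t/4$. Suppose that $V_t\succeq cmI$, $|w-w^*|\le1/2$, and $\|\nabla\mathcal L_t(w)\|_{V_t^{-1}}=o(\sqrt m)$. Then $\hat w_t$ exists, is unique, and
$$\|\hat w_t-w\|_{V_t}\le C\|\nabla\mathcal L_t(w)\|_{V_t^{-1}}. \tag{6}$$
Indeed, the $V_t$-ellipsoid of this radius around $w$ lies in the unit ball around $w^*$. For large $C$, Taylor's theorem shows that the loss on its boundary exceeds $\mathcal L_t(w)$, unless the gradient is already zero. Strict convexity then gives the claim.

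**Proof of Lemma 3.2.** Let $M_t=\sum_{i\le t}\xi_ix_i=-\nabla\mathcal L_t(w^*)$. The seed terms are independent, and centered by the definition of $w^*$. Hoeffding's inequality gives $V_m\succeq cmI$ and $|M_m|^2\le CmL$ w.h.p.

For the other terms we use Theorem 1 of Abbasi-Yadkori et al. (2011). Suppose $|\xi_i|\le1$ and $\xi_i$ is centered given the past and $x_i$. Then with probability at least $1-\delta$, all partial sums satisfy
$$\Big\|\sum\xi_ix_i\Big\|^2_{(I+\sum x_ix_i^\top)^{-1}}\le\log\det\Big(I+\sum x_ix_i^\top\Big)+2\log(1/\delta).$$
Apply this to the indices $i>m$, replacing $\xi_i$ by $\xi_i\mathbf 1\{|a_i|\le a_0\}$, which is centered by Assumption 5. By Lemma A.1, w.h.p. all these indicators equal one. Since $V_t\succeq I+V_t-V_m$, we get $\|M_t\|^2_{V_t^{-1}}\le CL$ for all $m\le t\le n$. Now apply (6) at $w^*$. $\square$

### A.4 Spread of the Queries

The following deterministic lemma adapts the $L^2$ argument of Córdoba (1977) to slabs of unequal widths.

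**Lemma A.2.** Let $R$ be a union of at most $n$ slabs $S(\phi_i,r_i)$ with $B|\phi_i|+r_i\le a_0$. For every unit vector $e$,
$$\int_R(e\cdot u)^2\,dP\ge cL^{-2}P(R).$$

*Proof.* Fix $u_0=(1,v_0)$ with $|u_0|\le B$. The section of $R$ above $v_0$ is a union of intervals with centers $c_i=-\phi_i\cdot u_0$ and radii $r_i$. Call its length $\lambda(v_0)$. The Vitali covering lemma gives a disjoint subfamily of total length $W=\sum2r_i\ge\lambda(v_0)/3$. The sums below run over this subfamily.

A point $\omega$ of the $j$th interval satisfies $r_i\le|\omega-c_i|\le2|c_i-c_j|$ for $i\ne j$. Integrating $1/|\omega-c_i|$ over these intervals gives
$$\sum_{j\ne i}\frac{r_j}{|c_i-c_j|}\le2\log\Big(1+\frac W{2r_i}\Big).$$
Let $F$ be the sum of the indicators of the chosen slabs, restricted to $v\in\mathcal O$. With respect to Lebesgue measure, $\int F=W\operatorname{vol}(\mathcal O)$. By (5), the bound $|c_i-c_j|\le B|\phi_i-\phi_j|$, and Jensen's inequality,
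$$\int F^2\le CW+C\sum_i2r_i\log\Big(1+\frac W{2r_i}\Big)\le CW+CW\log(1+n).$$
By Cauchy–Schwarz, $\{F>0\}$ has volume at least $cW/L$. Since $p\ge c$ on this set, $\lambda(v_0)\le CL\,P(R)$.

This holds for every $v_0$, so (4) gives $P(R\cap\{|e\cdot u|\le\delta\})\le C\delta L\,P(R)$. Choose $\delta=1/(2CL)$. Then $|e\cdot u|>\delta$ on at least half of the mass of $R$. $\square$

We next relate the queries to the measure of $R_t$. This set is a stopping set for the pool, and the exponential variables below parallel those known for Poisson stopping sets (Zuyev, 1999).

Given $\mathcal F_{t-1}$, the $k=N-t+1$ unqueried points are independent with law $Q=P(\cdot\mid R_{t-1}^c)$. This follows by induction, because revealing the nearest point conditions each other point only on being farther away. Let
$$q(x)=Q\big(S(\phi_{t-1},|a+\phi_{t-1}\cdot u|)\big),$$
which is uniform on $[0,1]$ under $Q$. Then
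$$\Pr[x_t\in dx\mid\mathcal F_{t-1}]=k(1-q(x))^{k-1}Q(dx). \tag{7}$$

**Lemma A.3.** There are random measures $\mu_t$ on $\Delta R_t$ such that w.h.p., for all $m<t\le n$:

1. $N/2\le d\mu_t/dP\le2N$ on $\Delta R_t$;
2. $N\,P(\Delta R_t)\le CL$;
3. $\big\|\sum_{m<i\le t}\big(u_iu_i^\top-\int uu^\top d\mu_i\big)\big\|\le C\sqrt{tL}$.

*Proof.* Define $\mu_t(dx)=\mathbf 1_{\Delta R_t}(x)\,k(1-q(x))^{-1}Q(dx)$. A fixed $x\notin R_{t-1}$ lies in $\Delta R_t$ with conditional probability $(1-q(x))^k$. By (7), the summands in item 3 are therefore martingale differences.

The total mass of $\mu_t$ is $|\mu_t|=-k\log(1-q(x_t))$, which is conditionally exponential with mean one. Each entry $X$ of a summand thus satisfies $\mathbb E[e^{\lambda X}\mid\text{past}]\le e^{C\lambda^2}$ for $|\lambda|\le c$. Taking $\lambda=\pm\sqrt{L/t}$ and a union bound proves item 3. Also, w.h.p. $|\mu_t|\le3L$ for all $t$.

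The bias entry of item 3 gives $\sum_t|\mu_t|\le2n$. Since $1-P(R_t)=(1-P(R_{t-1}))(1-q(x_t))$, we obtain
$$-\log(1-P(R_n))\le 2n/(N-n)=o(1).$$
On $\Delta R_t$, the density $d\mu_t/dP$ lies between $k$ and $k/(1-P(R_t))$. This proves item 1, and item 2 follows from $|\mu_t|\le3L$. $\square$

**Proof of Lemma 3.3.** For $t\le2m$, the seed suffices. For $t>2m$, items 1 and 3 of Lemma A.3, applied to the bias entry, give $2N\,P(R_t)\ge t/4$. Lemma A.2 applies to $R_t$ because $r_i\le h$ and $|\phi_i|\le2\eta$. For unit $e$,
$$e^\top U_te\ge\frac N2\int_{R_t}(e\cdot u)^2\,dP-C\sqrt{tL}\ge ctL^{-2}-C\sqrt{tL}.$$
The last term is negligible since $t\ge L^{30}$. $\square$

### A.5 Rates

**Proof of Lemma 3.4.** Work on the events of Lemmas A.1, 3.2 and 3.3. We prove $|\phi_t|^2\le\kappa L^3/t$ by induction on $t$. The constant $\kappa\ge1$ is chosen at the end, and the other constants do not depend on it. For $t\le2m$ the claim follows from Lemma 3.2.

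Let $t>2m$ and $r=\max_{m<i\le t}r_i$. Since $|a_i|\le B|\phi_{i-1}|+r_i$ for $i>m$, the induction hypothesis gives
$$\sum_{i\le t}a_i^2\le C(m+\kappa L^4+tr^2).$$
Lemma 3.2 says that $\sum_{i\le t}(\gamma_ta_i+\theta_t\cdot u_i)^2\le CL$ and $\gamma_t^2\le CL/m$. Once $n$ is large enough that $\kappa L^4\le m$, Lemma 3.3 gives
$$ctL^{-2}|\theta_t|^2\le\sum_{i\le t}(\theta_t\cdot u_i)^2\le CL+C\gamma_t^2tr^2. \tag{8}$$
We claim that $\gamma_t^2tr^2\le CL$. If $tr^2\le\kappa L^3$, this follows from $\gamma_t^2\le CL/m$.

Otherwise $n^{-1/2}\le r\le h$, and $|\phi_{i-1}|\le2r$ for $t/2<i\le t$. These queries all lie in $S(0,(1+2B)r)$, so Lemma A.1 gives $Nr\ge ct$. Choose $j\le t$ with $r_j=r$. All non-seed points of $S(\phi_{j-1},r)$ have been queried by time $t$. With $b=a+\phi_{j-1}\cdot u$, Lemma A.1 yields
$$CL\ge\sum_{x\in S(\phi_{j-1},r)}\big(\gamma_tb+(\theta_t-\gamma_t\phi_{j-1})\cdot u\big)^2\ge cNr\,\gamma_t^2r^2\ge c\,\gamma_t^2tr^2.$$
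This proves the claim.

Now (8) gives $|\phi_t|^2\le CL^3/t$. Taking $\kappa\ge C$ closes the induction. $\square$

In particular, w.h.p.,
$$\sum_{m<i\le t}a_i^2\le C(L^4+th^2)\qquad\text{for all }t\le n. \tag{9}$$

### A.6 The Design for Small Pools

**Proof of Lemma 3.5 when $N\le n^{3/2}L^{-2}$.** Let $\bar h=n/(2gN)=h/2$, so $\bar h\ge cL^2/\sqrt n$. Let $t_0=\max(m,\lceil n/\sqrt L\rceil)=o(n)$.

For $t>t_0$, Lemma 3.4 gives $|\phi_{t-1}|\le CL^{7/4}/\sqrt n=o(\bar h)$. By Lemma A.1, slabs of a suitable radius $(1+o(1))\bar h$ contain more than $n$ points, so $r_t\le(1+o(1))\bar h$.

All $n-t_0$ queries after time $t_0$ therefore lie in one slab $S(0,(1+o(1))\bar h)$. That slab contains $(1+o(1))n$ non-seed points, so these queries are all but $o(n)$ of them. Lemma A.1 now gives
$$\frac1n\sum_{t>t_0}\binom{a_t/\bar h}{u_t}\binom{a_t/\bar h}{u_t}^{\!\top}=\operatorname{diag}(1/3,C_0)+o(1).$$

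Note that $A$ has the same order as $m+n\bar h^2$. The first $t_0$ points satisfy $cm\le\sum a_t^2\le CA$ by Lemma 3.2 and (9), and $\sum|u_t|^2=o(n)$. By Cauchy–Schwarz, their cross term $\sum a_tu_t$ is $o(\sqrt{An})$. Adding the two groups proves the lemma. $\square$

### A.7 The Design for Large Pools

Suppose $N\ge n^{3/2}L^{18}$. Then $h=n^{-1/2}$ and $A\sim m$, and (9) gives $\sum_{t>m}a_t^2=o(m)$. Hence, w.h.p.,
$$cA\le\sum_{t\le n}a_t^2\le CA,\qquad\Big|\sum_{t\le n}a_tu_t\Big|\le Cm+o(\sqrt{mn})=o(\sqrt{An}).$$
It remains to prove that w.h.p.
$$U_n/n=C_0+o(1). \tag{10}$$
This is trivial for $d=1$, so assume $d\ge2$.

Put $K=L^3$. Let $\tau$ be the first $t\in[m,n]$ at which one of the following fails, with $\tau=\infty$ if none does:

- the conclusions of Lemmas 3.2, 3.3 and 3.4 at time $t$;
- for $t>m$, the bound $N\,P(\Delta R_t)\le CL$ of Lemma A.3;
- for $t>m$, the bound $r_t\le K/N$.

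This is a stopping time, and w.h.p. only the third condition can fail. For $t\le\min(\tau,n)$ we have $P(R_{t-1})\le CnL/N=o(1)$.

Call step $t\in(m,n]$ *regular* if $t\le\tau$ and $r_t\le K/N$. Regularity is determined by $\mathcal F_{t-1}$ and $x_t$, before $y_t$ is seen. The regular steps form an initial segment, and at most one step $t\le\tau$ is not regular. On a regular step, $|a_t|\le CL^{3/2}/\sqrt t$.

**Lemma A.4.** For $m<t\le\min(\tau,n)$ there is a symmetric $\mathcal F_{t-1}$-measurable matrix $J_t$ with $(c/t)I\preceq J_t\preceq(CL^2/t)I$ such that, if step $t$ is regular,
$$|\phi_t-\phi_{t-1}-y_tJ_tu_t|\le CL^{-11}t^{-3/2}.$$

*Proof.* Let $H=\nabla^2\mathcal L_{t-1}(\hat w_{t-1})$. Since $t\le\tau$, we have $\sum_{i<t}a_i^2\le Cm$ and $H\succeq cmI$. For any $\delta=(\gamma,\theta)$,
$$\|\delta\|^2_{V_{t-1}}\ge cm\gamma^2,\qquad\theta^\top U_{t-1}\theta\le2\|\delta\|_{V_{t-1}}^2+Cm\gamma^2.$$
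Together with the bound of Lemma 3.3, these facts give
$$c\operatorname{diag}(m,tL^{-2}I)\preceq H\preceq C\operatorname{diag}(m,tI). \tag{11}$$

Let $\Pi=(-\phi_{t-1},\ I)\in\mathbb R^{d\times(d+1)}$, so that $\Pi\hat w_{t-1}=0$. Define
$$J_t=\frac{\Pi H^{-1}\Pi^\top}{2(1+\gamma_{t-1})}.$$
The bounds on $J_t$ follow from (11) and $|\phi_{t-1}|^2\le CL^3/t$. They also give $\|\Pi H^{-1/2}\|\le CL/\sqrt t$.

Now let step $t$ be regular. By (11), $\|x_t\|_{H^{-1}}\le CL/\sqrt t$. We have $\nabla\mathcal L_t(\hat w_{t-1})=-\zeta x_t$, where
$$\zeta=\tfrac{1+y_t}2-\sigma(\hat w_{t-1}\cdot x_t)=\tfrac{y_t}2+O(r_t).$$
By (6), the update $\Delta=\hat w_t-\hat w_{t-1}$ satisfies $\|\Delta\|_H\le CL/\sqrt t$, so $|\Delta|\le CL/\sqrt{tm}$. In particular, the guard is not used at time $t$.

Let $\bar H$ be the average Hessian of $\mathcal L_t$ on the segment from $\hat w_{t-1}$ to $\hat w_t$. Then $\bar H\Delta=\zeta x_t$. Put $\chi=L^2/\sqrt{tm}$. Since $|(\log\sigma')'|\le1$ and $x_tx_t^\top\preceq(CL^2/t)H$,
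$$(1-C\chi)H\preceq\bar H\preceq(1+C\chi)H.$$
Therefore $\|\Delta-\zeta H^{-1}x_t\|_H\le C\chi L/\sqrt t$. Using also $|\gamma_t-\gamma_{t-1}|\le\chi$,
$$\phi_t-\phi_{t-1}=\frac{\Pi\Delta}{1+\gamma_t}=\frac{\zeta\,\Pi H^{-1}x_t}{1+\gamma_{t-1}}+O(\chi L^2/t).$$
Finally, $x_t=\Pi^\top u_t+O(r_t)$, so the first term is $y_tJ_tu_t+O(r_t)$. Both $\chi L^2/t$ and $r_t\le K/N$ are at most $L^{-11}t^{-3/2}$. $\square$

Let $\Lambda=L^9n^{3/2}$ and $\rho_0=1/(\Lambda L)$. Call a regular step $t$ *crowded* if $|\phi_t-\phi_i|\le\rho_0$ for some $m\le i<t$.

**Lemma A.5.** W.h.p., both of the following hold:

1. every ball of every radius $\rho$ contains $\phi_t$ for at most $C(L+\Lambda\rho)$ regular steps $t$;
2. at most $Cn/L$ steps are crowded.

*Proof.* Split the steps into $O(L)$ blocks $(T,2T]$ with $T=2^jm<n$. Put $\delta_T=CL^2/T$ and $\varepsilon_T=CL^{-11}T^{-3/2}$. Since $1\le|u_t|\le B$, Lemma A.4 shows that a regular step in the block has length between $c/T$ and $\delta_T$. It differs from $y_tJ_tu_t$ by at most $\varepsilon_T$.

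*Step 1: balls larger than one step.* We use a discrete form of Tanaka's argument for local times. Fix $\psi\in\mathbb R^d$ and $\delta\ge\delta_T$. The function
$$\Psi(\phi)=(\delta^2+|\phi-\psi|^2)^{1/2}$$
is convex and 1-Lipschitz, and its Hessian is at least $(c/\delta)I$ within distance $2\delta$ of $\psi$. Each regular step in the block therefore satisfies
$$\Psi(\phi_t)-\Psi(\phi_{t-1})\ge y_t\nabla\Psi(\phi_{t-1})\cdot J_tu_t-\varepsilon_T+\frac c{\delta T^2}\mathbf 1\{|\phi_{t-1}-\psi|\le\delta\}.$$

Sum this over the regular steps of the block. The left side telescopes to at most $CL^{3/2}/\sqrt T$, and the terms $\varepsilon_T$ total at most $1/\sqrt T$. The coefficient of $y_t$ is at most $CL^2/T$ in absolute value and is known before $y_t$. By Assumption 5,
$$\big|\mathbb E[y_t\mid\mathcal F_{t-1},x_t]\big|\le|a_t|\le CL^{3/2}/\sqrt T.$$
By Azuma's inequality, with probability at least $1-n^{-d-4}$ the sum of the terms containing $y_t$ has absolute value at most
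$$C\,\frac{L^2}T\big(\sqrt{TL}+L^{3/2}\sqrt T\big)\le\frac{CL^4}{\sqrt T}.$$
Allowing for one irregular step, we conclude that
$$\#\{t\in(T,2T]:\ t\le\min(\tau,n),\ |\phi_{t-1}-\psi|\le\delta\}\le CL^4T^{3/2}\delta. \tag{12}$$
Take a union bound over the blocks, a $1/n$-net of the unit ball, and dyadic radii in $[\delta_T,2]$. All iterates lie in the unit ball and $\delta_T\ge1/n$. After enlarging $C$, (12) therefore holds w.h.p. for all blocks, all $\psi$ and all $\delta\ge\delta_T$.

*Step 2: balls of any size.* Let
$$\pi_t(\psi,\rho)=\Pr[\,t\text{ is regular and }|\phi_t-\psi|\le\rho\mid\mathcal F_{t-1}].$$
This vanishes unless $t\le\tau$ and $|\phi_{t-1}-\psi|\le\rho+\delta_T$.

By Lemma A.4, the event forces $u_t$ to lie within $CT(\rho+\varepsilon_T)$ of one of the two points $\pm J_t^{-1}(\psi-\phi_{t-1})$. Since $d\ge2$ and $|u_t|\le B$, this confines $v_t$ to a set of volume at most $CT(\rho+\varepsilon_T)$. The event also requires $x_t\in S(\phi_{t-1},K/N)$. By (7), the conditional density of $x_t$ with respect to $P$ is at most $2N$. Hence
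$$\pi_t(\psi,\rho)\le CKT(\rho+\varepsilon_T).$$

For $\rho\le\delta_T$, combine this with (12) at radius $2\delta_T$. For $\rho>\delta_T$, combine $\pi_t\le1$ with (12) at radius $2\rho$. In both cases the sum of $\pi_t$ over the block is at most $CL^9T^{3/2}(\rho+\varepsilon_T)$. Summing over the blocks, w.h.p.
$$\sum_t\pi_t(\psi,\rho)\le C(\Lambda\rho+1/L)\qquad\text{for all }\psi,\rho. \tag{13}$$

*Step 3: from probabilities to counts.* For adapted indicators $X_t$ with conditional means $\pi_t$, the process $\exp(\sum X_t-2\sum\pi_t)$ is a supermartingale. Thus
$$\Pr\Big[\sum X_t\ge2\sum\pi_t+\lambda\Big]\le e^{-\lambda}.$$
Apply this with $\lambda=CL$ to balls with centers in a $1/\Lambda$-net of the unit ball and dyadic radii in $[1/\Lambda,2]$. There are polynomially many such balls, so (13) gives item 1. Radii below $1/\Lambda$ follow by monotonicity.

The conditional probability that step $t$ is crowded is at most $\sum_{m\le i<t}\pi_t(\phi_i,\rho_0)$. Because (13) is uniform in $\psi$, w.h.p. these probabilities sum to at most $Cn(\Lambda\rho_0+1/L)\le Cn/L$. The same supermartingale bound gives item 2. $\square$

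**Proof of (10).** Let $E_t$ be the event that $t\le\tau$ and that every ball of every radius $\rho$ contains at most $C(L+\Lambda\rho)$ of $\phi_m,\dots,\phi_{t-1}$. This event belongs to $\mathcal F_{t-1}$. By Lemma A.5, w.h.p. it holds for all $m<t\le\min(\tau,n)$.

Work on $E_t$, and let $S=S(\phi_{t-1},K/N)$. For $m<i<t$ we have $\Delta R_i\subset S(\phi_{i-1},K/N)$. By (5) and the definition of $\tau$,
$$N\,P(S\cap\Delta R_i)\le C\min\Big(L,\ \frac{K^2}{N|\phi_{i-1}-\phi_{t-1}|}\Big).$$
Group the indices with $|\phi_{i-1}-\phi_{t-1}|>\rho_0$ into $O(L)$ dyadic shells. Their total contribution is at most
$$\frac{CK^2}N\Big(\frac L{\rho_0}+\Lambda L\Big)\le\frac{CL^{17}n^{3/2}}N\le\frac CL.$$
There are $O(L)$ other indices, and none unless step $t-1$ is crowded. Therefore
$$N\,P(S\cap R_{t-1})\le\begin{cases}CL^2&\text{always,}\\ C/L&\text{if step }t-1\text{ is not crowded.}\end{cases} \tag{14}$$

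By (3), $N\,P(S)=(2g+o(1))K$. The first line of (14) then gives $N\,P(S\setminus R_{t-1})\ge gK$, and so
$$\Pr[r_t>K/N\mid\mathcal F_{t-1}]=(1-Q(S))^k\le e^{-cL^3}.$$
A union bound shows that w.h.p. $\tau=\infty$ and every $E_t$ holds.

Now suppose that $E_t$ holds and step $t-1$ is not crowded. For $x\in S\setminus R_{t-1}$, put $b=a+\phi_{t-1}\cdot u$. By (3),
$$q(x)\le\frac{P(S(\phi_{t-1},|b|))}{1-P(R_{t-1})}\le(2g+o(1))|b|.$$
By (7), the conditional density of $x_t$ with respect to $P$ at such a point is at least $(1-o(1))Ne^{-(2g+o(1))N|b|}$. Using (3) and the second line of (14), we get, uniformly over measurable $F\subset\mathbb R^{d-1}$,
$$\begin{aligned}\Pr[v_t\in F\mid\mathcal F_{t-1}]&\ge(1-o(1))\int_{S\cap\{v\in F\}}Ne^{-(2g+o(1))N|b|}\,dP-\frac CL\\&\ge\nu(F)-o(1).\end{aligned}$$
The conditional law of $v_t$ is thus within $o(1)$ of $\nu$ in total variation.

By Lemma A.5, w.h.p. $\mathbb E[u_tu_t^\top\mid\mathcal F_{t-1}]=C_0+o(1)$ for all but $O(n/L)$ steps $t>m$. Azuma's inequality and $m=o(n)$ give (10). This completes the proof of Lemma 3.5. $\square$

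### A.8 Covariance Calculations

**Proof of Lemma 3.6.** *Uncertainty sampling.* Let $\mathcal G$ be the intersection of the events in Lemmas A.1, 3.2 and 3.5. On $\mathcal G$, Taylor's theorem gives
$$\bar H(\hat w_n-w^*)=M_n,\qquad\bar H=\sum_{t\le n}\omega_tx_tx_t^\top.$$
Here $\omega_t\in[c,1/4]$ is an average of $\sigma'$ between $a_t$ and $\hat w_n\cdot x_t$, and $\omega_t=1/4+o(1)$ for $t>m$. After normalization by $D$, the seed contributes $o(1)$ to every entry except the $(a,a)$ entry. Lemma 3.5 therefore gives
$$D^{-1}\bar HD^{-1}=\operatorname{diag}(\alpha',C_0/4)+o(1),\qquad\alpha'\in[c,C].$$

Let $\iota_t=\mathbf 1\{|a_t|\le a_0,\ \sum_{i\le t}a_i^2\le CA\}$, and define
$$\tilde M=M_m+\sum_{t>m}\iota_t\xi_tx_t.$$
For large $C$, we have $\tilde M=M_n$ on $\mathcal G$. Let $Z$ be the $u$-part of $\tilde M/\sqrt n$. On $\mathcal G$,
$$\sqrt n\,\phi_n=4C_0^{-1}Z+o(1)\,|D^{-1}\tilde M|. \tag{15}$$

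The terms of $\tilde M$ are martingale differences, so
$$\mathbb E[\tilde M\tilde M^\top]=m\Gamma+\mathbb E\sum_{t>m}\iota_t\sigma'(a_t)x_tx_t^\top.$$
Hence $\mathbb E|D^{-1}\tilde M|^2\le C$, and Lemma 3.5 gives $\mathbb E[ZZ^\top]\to C_0/4$. Since $|Z|^2\le Cn$ and $\Pr[\mathcal G^c]=O(n^{-2})$, restricting to $\mathcal G$ does not change this limit. Now (15) gives $n\,\mathbb E[\phi_n\phi_n^\top\mathbf 1_{\mathcal G}]\to4C_0^{-1}$.

*Random sampling.* Hoeffding's inequality and (6) give an event $\mathcal G$ of high probability on which $|\hat w_n-w^*|^2\le CL/n$ and $\bar H/n=\mathcal I+o(1)$. On this event,
$$\sqrt n(\hat w_n-w^*)=(\mathcal I^{-1}+o(1))M_n/\sqrt n.$$
Since $\mathbb E[M_nM_n^\top]=n\Gamma$ and $|M_n|\le Bn$, the same argument gives the limit $\Sigma_{uu}$. $\square$

### A.9 Main Bounds

**Proof of Theorem 3.1.** Events of probability $O(n^{-2})$ contribute $O(n^{-2})$ to the expected error. The first claim therefore follows from Lemmas 3.1, 3.2 and 3.4. Under Assumption 3, Lemmas 3.1 and 3.6 give the limit $\frac g4\operatorname{tr}(C_0\cdot4C_0^{-1})=dg$. $\square$

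**Proof of Theorem 3.2.** For random sampling, the same two lemmas give
$$n(\mathbb E[\mathrm{Err}(\hat w_n)]-\mathrm{Err})\to\tfrac g4\operatorname{tr}(C_0\Sigma_{uu})>0.$$
If $n$ times the excess error of an algorithm tends to $\beta>0$, then $(\epsilon-\mathrm{Err})\,n(\epsilon)\to\beta$ as $\epsilon\downarrow\mathrm{Err}$. Dividing the two constants gives the formula for $\mathrm{DE}_\infty$.

Under Assumption 6, $\Sigma=\mathcal I^{-1}$. Block inversion gives
$$\Sigma_{uu}=\Big(\mathcal I_{uu}-\frac{\mathcal I_{ua}\mathcal I_{au}}{\mathcal I_{aa}}\Big)^{-1}\succeq\mathcal I_{uu}^{-1}=\frac{C_1^{-1}}{\mathbb E[\sigma'(a)]}, \tag{16}$$
so $\mathrm{DE}_\infty\ge\bar s/(4\mathbb E[\sigma'(a)])$. Let $f=\sigma(-|a|)$. Calibration gives $\mathrm{Err}=\mathbb E[f]$, and by Jensen's inequality
$$\mathbb E[\sigma'(a)]=\mathbb E[f(1-f)]\le\mathrm{Err}(1-\mathrm{Err}).$$

Finally, the quotient $e^\top C_0e/e^\top C_1e$ equals one when $e$ is the bias direction. So $s\le1$, and the largest eigenvalue in Definition 3.1 is at least one. The other $d-1$ eigenvalues are at least $s$, which gives the bounds on $\bar s$. $\square$

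**Proof of Theorem 3.3.** Symmetry gives $\mathcal I_{ua}=\mathbb E[\sigma'(a)\,a\,u]=0$, so (16) is an equality and $\mathrm{DE}_\infty=\bar s/(4\mathbb E[\sigma'(a)])$. Since $0<f<1/2$ almost surely, $\mathbb E[f(1-f)]>\mathrm{Err}/2$, which gives the upper bound. The lower bound is Theorem 3.2. $\square$
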